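# Penalty thresholds for non-degenerate estimation of hierarchical covariance matrices via penalized likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Wishart penalty makes the estimate of a group-level covariance matrix positive definite, but such an estimate can still understate a variance by an arbitrarily large factor. We study how strong the penalty must be to prevent this in normal linear mixed models with arbitrary nested or crossed designs. Multiply the restricted likelihood by $\det(\Sigma)^{a/2}$, $a>0$, for each $q\times q$ covariance matrix $\Sigma$, and take the global maximizer. Among designs whose effective number of groups exceeds a sufficiently large constant, the understatement factor is bounded in probability, uniformly over designs and parameter values, if and only if $a>q-1$ for each matrix. The usual default $a=1$ thus fails for $q\ge2$, and for $q\ge3$ it can be inconsistent. With no condition on the design, it suffices that every weight exceed the total number of correlation parameters, and this bound cannot be lowered in general. Above either threshold, plug-in Wald statistics for fixed and random effects have polynomial tails of every order below the excess weight, with constants that do not depend on the design. For the ordinary likelihood, the sufficient weights increase by the number of fixed effects.

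**Keywords:** Multilevel Model, Penalized likelihood, Variance Estimation, Wishart prior

## 1 Introduction

Fitted mixed models often have a zero variance or a singular covariance matrix, and standard errors computed from such a fit can be far too small. Chung et al. (2013) addressed this with a gamma penalty on a group-level standard deviation, and suggested a Wishart penalty for varying slopes. Chung et al. (2015) developed the suggestion and recommended multiplying the likelihood by $\det(\Sigma)^{1/2}$.

The purpose of these penalties is to keep uncertainty from being understated. Positivity alone does not achieve this, since an estimate equal to a millionth of the true variance is positive. What is needed is a lower bound on the estimate relative to the truth, in every direction and whatever the group sizes. The existing support for the penalties comes from quadratic approximations, large-sample expansions and simulations, which do not give such a bound.

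Related adjustments have been studied for one variance with known sampling errors (Li and Lahiri, 2010; Morris and Tang, 2011). Yoshimori and Lahiri (2014) choose the adjustment so that a plug-in interval is accurate to second order. For general mixed models, Miller (1977) and Jiang (1996) give asymptotic theory for roots of the likelihood equations. Jiang (1997) treats global maximizers in balanced models, uses a sieve for unbalanced ones, and shows that a global likelihood maximizer can be inconsistent. More recently, Ekvall and Bottai (2025) obtained finite-sample approximations for the score at the true parameter, and Shedden and Ekvall (2026) obtained score intervals for covariance parameters with asymptotically uniform coverage. We know of no published result that says how large a Wishart penalty has to be, or that bounds the resulting Wald statistics uniformly over designs.

### 1.1 Outline of our approach

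We work with normal models and global maximizers. Our main finding is that the penalty has a threshold. Below it, the estimate can be nearly singular in spite of the penalty. Above it, the excess weight acts as a guaranteed number of degrees of freedom for plug-in inference.

The threshold has a geometric source. A nearly singular covariance matrix can rotate until its range fits a few precise observations, and the penalty must outweigh the resulting gain in likelihood. Our proofs count the distinguishable rotations, uniformly over designs.

Section 1.2 shows the problem in a simple model. Section 2 defines the estimator and Section 3 states the results. Section 4 applies them to common models, and Section 5 discusses their limits. Proofs are in the Supporting Information.

### 1.2 Failure of the default penalty for a simple model

Let $u_j\sim N_3(0,\Sigma)$ with true $\Sigma=I$. Suppose $n$ groups are observed with error covariance $I$ and two more with error covariance $\epsilon I$. The two precise observations span a plane. Fit a matrix whose range is essentially that plane and whose third eigenvalue is $\epsilon$. Twice the log-likelihood then gains about $2\log(1/\epsilon)$, while the default penalty charges only $\log(1/\epsilon)$. The other groups impose a cost of order $n$, regardless of $\epsilon$. For small enough $\epsilon$, the penalized estimate is therefore nearly singular, however large $n$ is. Theorem 4 makes this precise.

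## 2 Maximum penalized likelihood estimation of covariance matrices

### 2.1 Model and penalty

We consider

$$
y=X\beta+\sum_{k=1}^K\sum_j Z_{kj}u_{kj}+e,\qquad u_{kj}\sim N_{q_k}(0,\Sigma_k),\quad e\sim N(0,V_0), \tag{1}
$$

with independent random terms. The *design* consists of $X$ (of full column rank), the matrices $Z_{kj}$, and a known $V_0\succeq0$. It is otherwise arbitrary. An unknown residual variance is one of the blocks, with $q_k=1$.

Write $\theta=(\Sigma_1,\dots,\Sigma_K)$, let $V(\theta)$ be the covariance matrix of $y$, and let $\Theta$ be the set where every $\Sigma_k\succ0$. The true value $\theta^\circ$ may lie on the boundary of $\Theta$. We assume only that $V(\theta^\circ)\succ0$. The model has $\nu=\sum q_k$ variances and $d=\sum q_k(q_k-1)/2$ correlations, and we put $p=\nu+d$.

The maximum penalized likelihood (MPL) estimator $\hat\theta$ is a global maximizer of

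$$
F(\theta)=2\ell(\theta)+\sum_k a_k\log\det\Sigma_k,\qquad a_k>0. \tag{2}
$$

Here $\ell$ is either the restricted log-likelihood, in which case we set $b=0$, or the log-likelihood maximized over $\beta$, in which case $b=\operatorname{rank}X$. The weight $a_k$ corresponds to a Wishart density with $a_k+q_k+1$ degrees of freedom and infinite scale. For $q_k=1$ it corresponds to a gamma penalty on the standard deviation with shape $a_k+1$. The defaults of Chung et al. (2013, 2015) have $a_k=1$.

### 2.2 Desired properties of the estimator

The *understatement factor* is

$$
\mu(\theta)=\min\{\mu\ge1:\ \Sigma_k^\circ\preceq\mu\Sigma_k\text{ for all }k\}.
$$

Every variance computed under $\theta$ is at least $1/\mu(\theta)$ times its true value. We call an estimator *uniformly non-degenerate* on a class of designs and true values if $\sup P\{\mu(\hat\theta)>t\}\to0$ as $t\to\infty$.

We also want accuracy. Let $\xi$ be a full set of error contrasts, standardized to be $N(0,I)$ under $\theta^\circ$. Let $W(\theta)$ be its covariance matrix under $\theta$, with eigenvalues $w_i$, and let $U=W-I$. We use

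$$
L(\theta)=\sum_i\Big(\frac{1-w_i}{1+w_i}\Big)^2,\qquad \|\theta-\theta^\circ\|^2=\tfrac12|U(\theta)|_F^2 .
$$

The second quantity is the squared distance in the restricted Fisher information. The first is a version in which each direction contributes at most one.

The *effective number of groups* is

$$
J=\inf_{\theta\neq\theta^\circ}|U(\theta)|_F^2\big/|U(\theta)|_{\rm op}^2,
$$

with $J=0$ if $\theta$ is not identified. Its inverse square root is the quantity that controls the score in Ekvall and Bottai (2025). In an identified model with known mean and independent, identically designed groups, $J$ is at least the number of groups.

When $J>0$, let $\theta^*$ maximize $\prod_k\det\Sigma_k$ over $\{\theta\in\Theta:\|\theta-\theta^\circ\|\le1\}$. This is the truth moved inward by one standard error. For a single variance with true value zero, it equals that standard error.

## 3 Theoretical properties

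Define the excess weights

$$
\kappa_1=\min_k(a_k-q_k+1)-b,\qquad \kappa_2=\min_k a_k-d-b .
$$

The positive constants $J_0,c,C$ below depend only on the block sizes, the weights, $b$ and the exponent $s$. They do not depend on the sample size, the design or $\theta^\circ$. The probability of an event involving $\hat\theta$ is the probability that some maximizer satisfies it.

### 3.1 Distance from the boundary

**Theorem 1.** *Let $0<s<\kappa_1$. There is a $J_0$ such that, whenever $J\ge J_0$, a maximizer exists almost surely and, for all $t\ge1$,*

$$
P\{\mu(\hat\theta)>t\}\le Ct^{-s/2},\qquad P\{L(\hat\theta)>t\}\le Ce^{-ct}. \tag{3}
$$

*Moreover, $t^{-1}\Sigma_k^*\preceq\hat\Sigma_k\preceq t\,\Sigma_k^*$ for all $k$, except with probability at most $Ct^{-s/2}$, and*

$$
P\{\|\hat\theta-\theta^\circ\|^2>t\}\le C(1+t/J)^{-cJ}.
$$

The comparison with $\theta^*$ is a finite-sample, multivariate form of the observation of Chung et al. (2013) that the penalty moves a zero estimate by about one standard error.

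Boundary estimates are most troublesome with few groups. The next theorem places no condition on the design, not even identifiability.

**Theorem 2.** *Let $0<s<\kappa_2$. Then (3) holds for every design and every $\theta^\circ$. It also holds if $F$ is maximized over $\Theta\cap\mathcal K$, where $\mathcal K$ is a convex set containing $\theta^\circ$. If $\mathcal K$ is compact and meets $\Theta$, such a maximizer exists almost surely.*

### 3.2 Plug-in standard errors

Let $\psi$ be any linear combination of $\beta$, the $u_{kj}$ and $e$. Effects of new groups are included by taking $Z_{kj}=0$. Let $\hat\psi(\theta)$ be the best linear unbiased predictor under $\theta$, and $v(\theta)$ its mean squared error under $\theta$. We assume $v(\theta^\circ)>0$. The usual statistic, which treats $\hat\theta$ as known, is

$$
t_\psi=\{\hat\psi(\hat\theta)-\psi\}\big/v(\hat\theta)^{1/2}.
$$

**Theorem 3.** *Suppose either that $0<s<\kappa_2$, or that $0<s<\kappa_1$ and $J\ge J_0$ for a suitable $J_0$. Then, for every $\psi$ and all $z\ge1$,*

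$$
P(|t_\psi|>z)\le Cz^{-s}.
$$

Up to a constant, these are the tails of Student's distribution with $s$ degrees of freedom. In particular, at each confidence level a single finite critical value is valid for all these designs, parameter values and targets.

For one variance and $b=0$, the exponent is optimal up to rounding. If $m=\lfloor a\rfloor+1$ effects are observed without error, then $\hat\Sigma=\sum u_j^2/(m-a)$, and the statistic for a new effect is a multiple of Student's $t_m$.

### 3.3 Weaker penalties

**Theorem 4.**

*(a) Consider a block of size $q$ and weight $a$. If $a<q-1+b$, there are designs with true $\Sigma=I$ and $J\to\infty$ along which the smallest eigenvalue of $\hat\Sigma$ tends to zero in probability. If $b=0$ and $a=q-1$, the estimator is not uniformly non-degenerate on $\{J\ge J_0\}$ for any $J_0$.*

*(b) Suppose the model has a scalar block of weight $a$, and all blocks with $q_k\ge2$ have integer weights. Let $g=\sum_k\lfloor q_k^2/4\rfloor$. If $a\le g+b$, there is a sequence of designs along which, on an event of fixed positive probability, $\mu(\hat\theta)\to\infty$ and $|t_\psi|\to\infty$ for the effect of a new group.*

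By Theorems 1 and 4(a), for the restricted likelihood with many groups, the condition $a_k>q_k-1$ for all $k$ is **necessary and sufficient** for uniform non-degeneracy. Equivalently, each Wishart density must have more than $2q_k$ degrees of freedom.

Always $d/2\le g\le d$, and $g=d$ when every $q_k\le2$. Thus, for models with a scalar block and a common integer weight, the threshold of Theorem 2 is exact if all $q_k\le2$. It is within a factor of two otherwise.

### 3.4 Asymptotic properties

The stronger penalties cost nothing to first order away from the boundary. Put $a_+=\sum a_kq_k$.

**Property 5.** *Fix the block sizes, the weights and $b$, with $\kappa_1>0$. Consider any sequence of designs and true values.*

*(a) If $b=0$ and $J\to\infty$, then $2\{\ell(\tilde\theta)-\ell(\hat\theta)\}\le a_++o_p(1)$ for every $\tilde\theta$ in the closure of $\Theta$ with $\|\tilde\theta-\theta^\circ\|=O_p(1)$.*

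*(b) Suppose the distance in $\|\cdot\|$ from $\theta^\circ$ to the boundary of $\Theta$ tends to infinity. Then $\hat\theta-\theta^\circ$, standardized by the restricted information, converges to $N(0,I_p)$. Also $t_\psi$ converges to $N(0,1)$ for every sequence of targets.*

### 3.5 An unpenalized residual variance

Chung et al. (2013) do not penalize the residual variance. This is covered when the design has pure error.

**Property 6.** *Suppose $V_0=0$ and one block enters $V$ as $\sigma^2I$ and is given weight zero. Suppose the orthogonal complement of the columns of $X$ and of the other $Z_{kj}$ has dimension at least $m\ge1$. Compute $\kappa_1$, $\kappa_2$ and $a=\min a_k$ from the other blocks. Then (3) and Theorem 3 hold with each $\kappa_i$ replaced by $\kappa_i\,m/(m+a)$. The constants now also depend on $m$.*

## 4 Application: weights for common models

Table 1 lists the conditions for a common weight $a$ and the restricted likelihood.

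*Table 1: Conditions for uniform non-degeneracy. For the ordinary likelihood, adding $b$ to each bound gives a sufficient condition.*

| Varying terms | Many groups (necessary and sufficient) | Every design (sufficient) |
|---|---|---|
| Intercepts for any number of factors | $a>0$ | $a>0$ |
| Intercept and slope for one factor | $a>1$ | $a>1$ |
| Intercept and slope for each of two factors | $a>1$ | $a>2$ |
| Intercept and two slopes for one factor | $a>2$ | $a>3$ |

The default $a=1$ is therefore justified for varying intercepts when it is combined with the restricted likelihood. It is too weak once a correlated slope is added.

With the ordinary likelihood and one variance, Theorems 2 and 4(b) show that uniform non-degeneracy over all designs with $b$ fixed effects holds exactly when the gamma shape exceeds $b+1$. Chung et al. (2013) found that this same shape mimics the restricted likelihood when the $b$ coefficients are at the group level. With only an intercept, shape 3 has the guarantee and shape 2 does not.

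## 5 Discussion

A Wishart penalty can do more than keep an estimate positive definite. Above the thresholds found here, it bounds the understatement of every variance and controls every plug-in Wald statistic, uniformly over designs.

The results have limits. They concern normal models and global maximizers, and do not cover an optimizer that stops at a local mode. We have not computed numerical values of the constants, and Theorem 3 does not say that the critical value 1.96 is valid in small samples. The designs in Theorem 4 are extremely unbalanced, so they rule out a uniform guarantee without implying that the default usually fails.

Finally, when some $q_k\ge3$ and the design is unrestricted, we have not found the exact threshold. In the setting of Theorem 4(b), it lies between $g+b$ and $d+b$.

## Supporting Information

Constants may change from line to line. Subscripts that are subspaces denote restrictions of vectors and blocks of matrices. Define

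$$
D(W)=\log\det W+\xi^T(W^{-1}-I)\xi,
$$

and let $D_H$ be the same expression formed from $W_{HH}$ and $\xi_H$. Up to a term free of $\theta$, twice the restricted log-likelihood is $-D(W(\theta))$. The ordinary likelihood adds $\log\det(X^TV(\theta)^{-1}X)$. If $V(\theta')\preceq\mu V(\theta)$, this added term at $\theta$ exceeds its value at $\theta'$ by at most $b\log\mu$.

### A. Reduction of the dimension

**Lemma 7.** *Let $r\ge2$, and let $\mathcal S\subset\Theta$ be a bounded set on which $L\le r$. There are a subspace $H$ of dimension at most $r^C$, a map $x:\mathcal S\to[-1,1]^p$, and an event of probability at least $1-Ce^{-r}$ on which the following hold. First, $|\xi_H|^2\le r^C$. Second, there is a function $\Lambda$ on $[-1,1]^p$, with $\Lambda(0)=0$ and Lipschitz constant at most $r^C$, such that*

$$
\big|D(I+tU(\theta))-D_H(I+tU(\theta))-\Lambda(t\,x(\theta))\big|\le1
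$$

*for $t\in\{1/2,1\}$ and all $\theta\in\mathcal S$ with $W(\theta)\succeq e^{-r}I$.*

The constants do not depend on the size of $\mathcal S$. Probability bounds derived from the lemma therefore extend to unbounded sets by monotone convergence.

*Proof.* The matrices $U(\theta)$ span a space of dimension at most $p$. Choose a basis of maximal volume from the closure of $U(\mathcal S)$, padded with zeros to $U_1,\dots,U_p$. By Cramer's rule, $U(\theta)=\sum x_iU_i$ with $|x_i|\le1$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

The eigenvalues $u$ of each $U_i$ satisfy $u\ge-1$ and $\sum u^2/(2+u)^2\le r$. Hence at most $(8p+1)^2r$ of them have $|u|>1/(4p)$, and the squares of the others sum to at most $6r$. Let $E$ be any subspace of dimension at most $Cr$ containing the eigenvectors of the former, for all $i$. Put $O=E^\perp$.

The blocks $A_i=(U_i)_{OO}$ and $B_i=(U_i)_{OE}$ have operator norm at most $1/(4p)$ and Frobenius norm at most $\sqrt{6r}$. Put $A=\sum x_iA_i$ and $B=\sum x_iB_i$. Conditioning on $\xi_O$ gives

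$$
D=D_O+\log\det S+\zeta^TS^{-1}\zeta-|\xi_E|^2, \tag{4}
$$

where

$$
\Phi=(I+A)^{-1}B=\sum_{j\ge0}(-A)^jB,\qquad S=W_{EE}-B^T\Phi,\qquad \zeta=\xi_E-\Phi^T\xi_O .
$$

Also

$$
D_O=\sum_{j\ge1}(-1)^j\{\xi_O^TA^j\xi_O-\operatorname{tr}(A^j)/j\}. \tag{5}
$$

Expand these series in $x$. At degree $j$ there are $p^j$ products $M$ of the blocks, and each has $|M|_F\le\sqrt{6r}\,(4p)^{1-j}$. Those in (5) with $j\ge2$ also have $|\operatorname{tr}M|\le6r(4p)^{2-j}$. The $L^r$ norms of $|M^T\xi_O|$ and $\xi_O^TM\xi_O-\operatorname{tr}M$ are at most $C\sqrt r|M|_F$ and $Cr|M|_F$, respectively. A random variable exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}$. Summing the series shows that, with probability at least $1-Ce^{-r}$,

$$
\sup_x|\zeta|\le Cr,\qquad D_O\text{ is }Cr^{3/2}\text{-Lipschitz in }x. \tag{6}
$$

For an integer $h$, let $O_1$ be the span of the ranges of $A(x)^jB(x)$ over $j<h$ and $x\in\mathbb R^p$. Counting monomials gives $\dim O_1\le(h+1)^p\dim E$. Put $H=E\oplus O_1$.

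Formulas (4)–(6) also hold within $H$, with quantities $\tilde\Phi,\tilde S,\tilde\zeta$. The series for $\Phi$ and $\tilde\Phi$ agree in their first $h$ terms. Hence $|S-\tilde S|_{\rm op}\le4^{-h}$. The same moment bounds give $\sup_x|\zeta-\tilde\zeta|\le Cr4^{-h}$ with probability at least $1-Ce^{-r}$.

If $W\succeq e^{-r}I$, then $S,\tilde S\succeq e^{-r}I$. Subtracting the two versions of (4) gives

$$
|D-D_H-(D_O-D_{O_1})|\le Cr^2e^{2r}4^{-h}.
$$

Choose $h$ of order $r$ so that the right side is at most one, and put $\Lambda=D_O-D_{O_1}$. The same argument applies to $I+U/2$, whose coefficients are $x/2$. The bound on $|\xi_H|^2$ follows from its $L^r$ norm. $\square$

### B. Proof of Theorem 1

Define $\mu^*(\theta)$ like $\mu(\theta)$, with $\theta^*$ in place of $\theta^\circ$. Put $Q=\log\det(I+U^2)$ and $R=\max(1,\|\theta-\theta^\circ\|)$. Fix $0<\kappa<\kappa_1$ and $\gamma<1/2$. We show that, for $J\ge J_0$, there is a random variable $T$ with

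$$
F(\theta^*)-F(\theta)\ge\kappa\log\mu^*(\theta)+cQ(\theta)-T\quad\text{for all }\theta\in\Theta,\qquad P(T>t)\le Ce^{-\gamma t}. \tag{7}
$$

Here $c$ does not depend on $J_0$.

*Deduction of the theorem.* Optimality of $\theta^*$ gives $\sum_k\operatorname{tr}(\Sigma_k^{*-1}\Sigma_k)\le\nu$ on the feasible set and its closure. Apply this at $\theta^\circ$ and at $\theta^\circ+(\theta-\theta^\circ)/R$ to obtain

$$
\mu\le\nu\mu^*,\qquad \Sigma_k\preceq\nu R\,\Sigma_k^*. \tag{8}
$$

Comparing eigenvalues gives $L\le Q/\log2$. Each squared eigenvalue of $U$ is at most $|U|_F^2/J$, so concavity of the logarithm gives

$$
Q\ge J\log(1+2\|\theta-\theta^\circ\|^2/J). \tag{9}
$$

The right side increases with $J$.

By (7)–(9), the set $\{F\ge F(\theta^*)\}$ is compact in $\Theta$, so a maximizer exists. It satisfies $\kappa\log\mu^*+cQ\le T$. Choose $2\gamma\kappa\ge s$ and $J_0$ large. All the assertions then follow from (8) and (9).

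*Step 1: a deterministic bound.* Let $n_k(\theta)$ be the sum of the positive parts of the log-eigenvalues of $\Sigma_k^{-1}\Sigma_k^*$. Put $a_k'=a_k-b-\kappa>q_k-1$. These eigenvalues are at least $1/(\nu R)$, and $\log\mu^*\le\sum n_k$. Hence

$$
F(\theta)-F(\theta^*)+\kappa\log\mu^*+cQ\le D(W(\theta^*))+a_+\log\nu+T',
$$

where

$$
T'=\sup_\theta\Big\{-D(W)-\sum_k a_k'n_k+a_+\log R+cQ\Big\}.
$$

We have $|U(\theta^*)|_F^2\le2$ and $|U(\theta^*)|_{\rm op}^2\le2/J$. The normal moment generating function therefore gives $Ee^{\lambda D(W(\theta^*))}\le C$ for any fixed $\lambda>0$, once $J_0$ is large. It suffices to prove $P(T'>t)\le C(1+t)^Ce^{-\gamma't}$ for some $\gamma'\in(\gamma,1/2)$. Choose $\gamma'$ so that $2\gamma'a_k'>q_k-1$ for all $k$.

*Step 2: a fixed parameter.* We have

$$
Ee^{-\gamma'D(W)}=\prod_i w_i^{-\gamma'}(1-2\gamma'+2\gamma'/w_i)^{-1/2}\le e^{-c_1Q}. \tag{10}
$$

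Indeed, minus the logarithm of a factor is positive for $w\ne1$, by strict concavity. It is of exact order $(w-1)^2$ near 1, of order $\log w$ at infinity, and unbounded near zero. It is therefore at least $c_1\log\{1+(w-1)^2\}$. Take $c=c_1/2$.

*Step 3: counting cells.* For nonnegative integers $l,i_1,\dots,i_K$, let $\mathcal S$ be the shell where $Q\in[l,l+1)$ and $n_k\in[i_k,i_k+1)$ for all $k$. By (9), $R\le R_l:=\sqrt{J_0}\,e^{(l+1)/(2J_0)}$ on $\mathcal S$. Put $r=C_1(l+\sum i_k+t+2)$, with $C_1\ge1$ large enough that $L\le r$ and $W\succeq e^{-r}I$ on $\mathcal S$. Apply Lemma 7, and let $\delta=r^{-C_2}$ with $C_2$ large.

Measure distance between positive definite matrices by the largest absolute log-eigenvalue of $\Sigma^{-1}\Sigma'$. This metric is invariant under congruence. In terms of the log-eigenvalues $z_j$ of $\Sigma_k^{-1}\Sigma_k^*$, the invariant measure has density proportional to $\prod_{i<j}|\sinh\{(z_i-z_j)/2\}|$ (see Muirhead, 1982, Theorem 3.2.17).

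Within distance one of the shell, $z_j\ge-\log(\nu R_l)-1$ and $\sum z_j^+\le i_k+C$. The density there is at most $CR_l^Ce^{(q_k-1)i_k/2}$. Every ball of radius $\delta/4$ has measure at least $c\delta^C$. A maximal packing, refined by a grid of mesh $\delta$ for $x(\theta)$, thus partitions $\mathcal S$ into at most

$$
Cr^CR_l^{C_3}\exp\Big\{\sum_k(q_k-1)i_k/2\Big\}
$$

cells, where $C_3$ does not depend on $J_0$. Any two points of a cell satisfy $e^{-\delta}W_1\preceq W_2\preceq e^\delta W_1$ and $|x(\theta_1)-x(\theta_2)|_\infty\le\delta$. Fix a representative of each cell.

*Step 4: the union bound.* Work on the event of Lemma 7. Suppose the expression defining $T'$ exceeds $t\ge0$ at $\theta_1\in\mathcal S$, and let $\theta_2$ represent its cell. Then $D(W_1)\le Cr$. Lemma 7 and $\log\det(W_1)_{HH}\ge-r\dim H$ give $\xi_H^T(W_1)_{HH}^{-1}\xi_H\le r^C$. Consequently, $D_H(W_2)-D_H(W_1)\le\delta r^C$. For large $C_2$, Lemma 7 then yields $D(W_2)\le D(W_1)+3$.

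Apply Markov's inequality and (10) at the representatives. The shell contributes at most

$$
Ce^{-r}+Cr^CR_l^{C_3+a_+}\exp\Big[-\gamma't-\tfrac34c_1l-\sum_k\{\gamma'a_k'-(q_k-1)/2\}i_k\Big]
$$

to $P(T'>t)$. For large $J_0$, $R_l^{C_3+a_+}\le Ce^{c_1l/4}$. Summing over shells gives $C(1+t)^Ce^{-\gamma't}$, as required. $\square$

### C. A covering lemma

With few groups, the criterion can be nearly flat over arbitrarily many orders of magnitude, and the volume argument above fails. The following lemma replaces it. Its bound has a power of $\tau$ only for the $d$ correlation parameters.

**Lemma 8.** *Let $W(\theta)=W_0+\Psi(\theta)$ be $n\times n$, where $W_0\succeq0$ and $\Psi$ is linear with $\Psi(\theta)\succeq0$ on $\Theta$. Put $M=I+W^{-1}$. For $\tau\ge e$ and $0<\delta<1/2$, the set $\{\theta\in\Theta:W(\theta)\succeq I/\tau\}$ can be partitioned into at most*

$$
(2n\log\tau/\delta)^C\,\tau^{d/2}
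$$

*cells, within each of which $M(\theta)\preceq e^\delta M(\theta')$.*

*Proof.* It suffices to obtain $e^{C\delta}$ in place of $e^\delta$. Adding $(\delta/\tau)I$ to $W_0$ changes $M$ by a factor of at most $1+\delta$ on the given set. After replacing $\tau$ by $\tau/\delta$, we may therefore assume $W_0\succeq I/\tau$.

Factor each $\Sigma_k$ as a unit lower triangular matrix, times a diagonal matrix, times the transpose of the first. Let $z\in\mathbb R^d$ collect the subdiagonal entries and $\lambda\in[0,\infty)^\nu$ the diagonal entries. Then

$$
W=W_0+\sum_{j=1}^\nu\lambda_jP_j(z),
$$

where each $P_j(z)\succeq0$ is quadratic in $z$. With $h=\lceil\log_2\tau\rceil$ and $\mathcal D=\{1,2^{-1},\dots,2^{-h}\}$, define

$$
\pi_j(z,\lambda)=\frac{\lambda_j}{1+\lambda_j}+\sum_{t\in\mathcal D}\lambda_j\operatorname{tr}\{P_j(W+tI)^{-1}\}.
$$

Thus $0\le\pi_j\le1+n(h+1)$, and $\pi_j$ is nonincreasing in $\lambda_i$ for $i\ne j$.

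*Step 1: $z$ and $\pi$ control $M$.* Fix $z$, take $\lambda$ and $\lambda'$, and let $\lambda^+$ be their coordinatewise maximum. Write $W,W',W^+$ for the corresponding matrices. Let $\mathcal I=\{j:\lambda_j'>\lambda_j\}$ and

$$
N_t=W_0+tI+\sum_{j\notin\mathcal I}\lambda_jP_j\succeq tI.
$$

Since $W'\preceq W^+$,

$$
\begin{aligned}
\sum_{j\in\mathcal I}\big[\lambda_j'\operatorname{tr}P_j(W'+tI)^{-1}-\lambda_j\operatorname{tr}P_j(W+tI)^{-1}\big]
&\ge\operatorname{tr}N_t\{(W+tI)^{-1}-(W^++tI)^{-1}\}\\
&\ge t\operatorname{tr}\{(W+tI)^{-1}-(W^++tI)^{-1}\}.
\end{aligned}
$$

For $w\ge1/\tau$,

$$
\sum_{t\in\mathcal D}\frac{t}{(w+t)^2}\ge\frac{2}{9w(1+w)}.
$$

To see this, use a $t\in[w,2w]$ if $w\le1$, and $t=1$ otherwise. Integrating between corresponding ordered eigenvalues of $W$ and $W^+$ gives

$$
\sum_j\Big(\frac{\lambda_j^+}{1+\lambda_j^+}-\frac{\lambda_j}{1+\lambda_j}\Big)+\frac29\log\frac{\det M(\lambda)}{\det M(\lambda^+)}\le|\pi(\lambda')-\pi(\lambda)|_1 .
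$$

The same holds with $\lambda$ and $\lambda'$ exchanged. In particular, $\pi(z,\cdot)$ is injective. Also, $M(\lambda^+)$ lies below both $M(\lambda)$ and $M(\lambda')$. Hence, if $|\pi(\lambda')-\pi(\lambda)|_1\le\delta$, then

$$
M(\lambda)\preceq e^{9\delta/2}M(\lambda^+)\preceq e^{9\delta/2}M(\lambda'),
$$

and symmetrically.

*Step 2: rounding.* Round each $\pi_j(z,\lambda)$ down to a multiple of $\delta/\nu$, obtaining $\bar\pi$. Minimize $\sum\lambda_j'$ over the nonempty compact set

$$
\{0\le\lambda'\le\lambda:\ \pi(z,\lambda')\ge\bar\pi\}.
$$

If $\pi_j>\bar\pi_j$ at the minimum, then $\lambda_j'>0$, and $\lambda_j'$ can be decreased without leaving the set. Thus $\pi(z,\lambda')=\bar\pi$.

By Step 1, it suffices to partition each of the at most $(Cnh/\delta)^\nu$ level sets $\{\pi=\bar\pi\}$. Substitute $\lambda_j=\omega_j^2$ and clear the positive denominators. Each level set becomes a real algebraic set in $\mathbb R^p$, defined by polynomials of degree at most $Cnh$. By injectivity its fibers over $z$ are finite, so its real dimension is at most $d$.

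*Step 3: counting signs.* Let $M^{-1}=\Gamma\Gamma^T$ be the Cholesky factorization. The entries of $\Gamma$ lie in $[-1,1]$, and its least singular value is at least $(2\tau)^{-1/2}$. Put $\varepsilon=\delta/(n\sqrt{2\tau})$. If two such factors agree entrywise within $\varepsilon$, the corresponding matrices $M$ are within a factor $(1+\delta)^2$ of each other.

Cholesky entries have the form $\Delta_{ij}/\sqrt{\Delta_j\Delta_{j-1}}$, where the $\Delta$'s are minors of $M^{-1}$. Hence the signs of $\Gamma_{ij}$ and of $\Gamma_{ij}^2-(l\varepsilon)^2$, for integers $0\le l\le\lceil1/\varepsilon\rceil$, are signs of polynomials in $(z,\omega)$ of degree at most $Cn^2$. There are at most $Cn^2/\varepsilon$ of them, and they determine every entry within $\varepsilon$.

We use Theorem 1.1 of Basu, Pollack and Roy (2005). On a real algebraic set of dimension at most $d$ in $\mathbb R^p$, a family of $N$ polynomials realizes at most

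$$
\sum_{j\le d}\binom Nj4^j\,\Delta(2\Delta-1)^{p-1}
$$

sign patterns, where $\Delta$ bounds the degrees of the family and of the defining equations. Here this is at most $(2nh/\delta)^C\tau^{d/2}$. Multiplying by the number of level sets proves the lemma. $\square$

### D. Proof of Theorem 2

We compare $\theta$ with the midpoint $\theta'=(\theta+\theta^\circ)/2$, a device familiar from likelihood estimation over convex classes (van de Geer, 1993). Fix $0<\kappa<\kappa_2$ and $\gamma<1/2$. We show that

$$
F(\theta')-F(\theta)\ge\kappa\log\mu(\theta)+L(\theta)/2-T\quad\text{for all }\theta\in\Theta,\qquad P(T>t)\le Ce^{-\gamma t}. \tag{11}
$$

The left side is nonpositive at a maximizer, which gives (3).

For existence, note that $F(\theta')$ is bounded above on a compact $\mathcal K$. By (11), $F(\theta)\to-\infty$ if $\mu(\theta)\to\infty$. If instead $\theta$ approaches the boundary with $\mu$ bounded, the likelihood stays bounded above and the penalty tends to $-\infty$. Thus a maximizer exists.

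To prove (11), put

$$
G(\theta)=D((I+W)/2)-D(W),\qquad \rho=\max\{1,\lambda_{\min}(W)^{-1}\}\le\mu .
$$

Passing from $\theta$ to $\theta'$ raises the penalty by at least $(\min a_k)\log\mu-a_+\log2$. Also $V(\theta')\preceq\mu V(\theta)$. Therefore (11) holds with $\eta=\kappa_2-\kappa$ and

$$
T=a_+\log2+\sup_\theta\{G-(d+\eta)\log\rho+L/2\},
$$

provided we can bound the tail of the supremum. For fixed $\theta$, a normal integral gives

$$
Ee^{G/2}=\prod_i\Big\{1+\Big(\frac{1-w_i}{1+w_i}\Big)^2\Big\}^{-1/2}\le2^{-L/2}. \tag{12}
$$

For nonnegative integers $l,u$, consider the shell where $L\in[l,l+1)$ and $\log\rho\in[u,u+1)$. Put $r=l+u+t+2$ and apply Lemma 7. Then apply Lemma 8 to $W_{HH}$, with $\tau=e^{u+1}$ and $\delta=r^{-C_2}$. Refine the cells by a grid of mesh $\delta$ for $x(\theta)$. This gives at most $r^Ce^{du/2}$ cells. Fix a representative of each.

With $M=I+W_{HH}^{-1}$, the version of $G$ on $H$ is

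$$
G_H=\log\det(M/2)-\xi_H^T(M-3I+2M^{-1})\xi_H .
$$

On the event of Lemma 7,

$$
|G-G_H-\Lambda(x/2)+\Lambda(x)|\le2 .
$$

Suppose the expression in the supremum exceeds $t\ge0$ at $\theta_1$ in the shell. Then $G(\theta_1)\ge-r$, and the last two displays give $\xi_H^TM(\theta_1)\xi_H\le r^C$. If $\theta_2$ represents the cell of $\theta_1$, then $G_H(\theta_2)\ge G_H(\theta_1)-\delta r^C$. For large $C_2$ it follows that

$$
G(\theta_2)\ge G(\theta_1)-5>t+(d+\eta)u-(l+1)/2-5 .
$$

By (12) and Markov's inequality, the shell contributes at most

$$
Ce^{-r}+Cr^C\exp\{-t/2-\eta u/2-(\log2-\tfrac12)\,l/2\}.
$$

Since $\log2>1/2$, the sum over shells is at most $C(1+t)^Ce^{-t/2}$. This proves (11). $\square$

### E. Proof of Theorem 3

Under $\theta^\circ$, the error $e_0=\psi-\hat\psi(\theta^\circ)$ is normal with variance $v^\circ=v(\theta^\circ)$ and is independent of $\xi$. The vector $f(\theta)=\operatorname{cov}_\theta(\xi,e_0)$ is affine in $\theta$ and vanishes at $\theta^\circ$. Its values therefore lie in a subspace of dimension at most $p$.

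Every linear unbiased predictor differs from $\hat\psi(\theta^\circ)$ by a linear function of $\xi$. Hence

$$
\psi-\hat\psi(\theta)=e_0-h^T\xi,\qquad h=W(\theta)^{-1}f(\theta).
$$

For fixed $\theta$, this error has variance $v(\theta)$ under $\theta$ and $v^\circ+|h|^2$ under $\theta^\circ$. Thus

$$
v^\circ+|h|^2\le\mu(\theta)\,v(\theta). \tag{13}
$$

Apply the construction in Lemma 7 to $\{L\le r\}$, choosing $E$ to contain all values of $f$. Then $(Wh)_O=0$, so $h_O=-\Phi h_E$ and $h^T\xi=h_E^T\zeta$. By (6), with probability at least $1-Ce^{-r}$,

$$
|h^T\xi|\le Cr|h|\quad\text{for all }\theta\text{ with }L(\theta)\le r. \tag{14}
$$

Also $|e_0|\le r\sqrt{v^\circ}$ with probability at least $1-e^{-r}$. On these events, (13) gives $|t_\psi|\le Cr\sqrt{\mu(\hat\theta)}$ whenever $L(\hat\theta)\le r$.

Use (3) with an admissible exponent $s'>s$, and take $r=2+C_4\log z$ with $C_4$ large. Then

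$$
P(|t_\psi|>z)\le Ce^{-cr}+C(r/z)^{s'}\le Cz^{-s}.\qquad\square
$$

### F. Proof of Theorem 4

Blocks not mentioned below receive their own independent groups, numerous enough and with error covariance $I$. They then separate from the criterion. All designs are realized from the same underlying normal variables as $\epsilon\to0$.

*(a)* Take $n>a$ groups with error covariance $I$, and $n_1=q-1+b$ groups with error covariance $\epsilon I$, where $\epsilon\le1$. Give $b$ of the latter a free mean in the first coordinate. The ordinary groups ensure $J\ge n/4$. With $S_1$ and $S_2$ the residual cross-product matrices of the precise and ordinary groups, the criterion is

$$
a\log\det\Sigma-n_1\log\det(\Sigma+\epsilon I)-\operatorname{tr}S_1(\Sigma+\epsilon I)^{-1}-n\log\det(\Sigma+I)-\operatorname{tr}S_2(\Sigma+I)^{-1},
$$

maximized over the means. It tends to $-\infty$ at the boundary and at infinity, so it has a maximizer.

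Suppose $a<n_1$. Almost surely, the means can be chosen so that $S_1$ has rank $q-1$. At $\Sigma=S_1+\epsilon I$, the criterion is then at least $(n_1-a)\log(1/\epsilon)-O_p(1)$. On $\{\Sigma\succeq\delta I\}$ it is at most $(n_1-a)q\log(1/\delta)$. Hence $\lambda_{\min}(\hat\Sigma)\to0$ in probability as $\epsilon\to0$. Let $n\to\infty$, with $\epsilon=\epsilon_n$ decreasing fast enough.

Now suppose $b=0$ and $a=q-1$, and fix any $n>a$. The maximizers stay bounded as $\epsilon\to0$. A positive definite limit point would maximize

$$
-\operatorname{tr}S_1\Sigma^{-1}-n\log\det(\Sigma+I)-\operatorname{tr}S_2(\Sigma+I)^{-1},
$$

where $S_1$ now denotes its limit, of rank $q-1$. On the event $S_2\prec nI$, the gradient of the last two terms is negative definite. Add $vv^T$ to $\Sigma^{-1}$, where $v\neq0$ and $S_1v=0$. This preserves the first term and strictly increases the rest. So there is no such limit point, and $\lambda_{\min}(\hat\Sigma)\to0$ on this event of positive probability.

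*(b)* Write $\omega$ for the scalar variance. Let the truth be $\omega=1$ and $\Sigma_k=0$ for the blocks with $q_k\ge2$. Put $h_k=\lfloor q_k/2\rfloor$, and take the following independent observations:

- for each such $k$, $h_k$ vectors with covariance $\Sigma_k+(\omega+\epsilon)I$;
- for each such $k$, $a_k$ vectors with covariance $\Sigma_k+\epsilon I$;
- $b$ scalars with variance $\omega+\epsilon$, each with a free mean;
- $n>a$ scalars with variance $\omega+1$ and sum of squares $S_0$.

A maximizer exists, as in (a). The second set of observations, together with the penalties on the $\Sigma_k$, contributes a nonpositive term that tends to zero pointwise on $\Theta$. The remaining terms converge, locally uniformly on $\{\omega>0,\ \Sigma_k\succeq0\}$, to

$$
F_0=-\sum_k\big\{h_k\log\det(\Sigma_k+\omega I)+\operatorname{tr}S_k(\Sigma_k+\omega I)^{-1}\big\}+(a-b)\log\omega-n\log(1+\omega)-\frac{S_0}{1+\omega},
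$$

where $S_k$ has rank $h_k$. Maximizers with $\hat\omega\ge\delta$ stay bounded. Any limit point with $\omega>0$ therefore maximizes $F_0$.

For fixed $\omega$, the best $\Sigma_k+\omega I$ is obtained from $S_k/h_k$ by raising all eigenvalues below $\omega$ to $\omega$. The zero eigenvalues contribute $-h_k(q_k-h_k)\log\omega$, and the others contribute a nonincreasing function of $\omega$. Note that $\sum h_k(q_k-h_k)=g$.

The profile of $F_0$ is thus the sum of $(a-g-b)\log\omega$, a nonincreasing function, and the last two terms. On the event $S_0<n$, it is strictly decreasing. Hence $\hat\omega\to0$ on this event. For a new effect $u\sim N(0,1)$, we then have $|t_\psi|=|u|/\sqrt{\hat\omega}\to\infty$. $\square$

### G. Proofs of Properties 5 and 6

*Property 5.* In (b), let $\Delta$ be the distance to the boundary. Within distance $R$ of $\theta^\circ$,

$$
(1-R/\Delta)\Sigma_k^\circ\preceq\Sigma_k\preceq(1+R/\Delta)\Sigma_k^\circ. \tag{15}
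$$

It follows that $J\ge2\Delta^2\to\infty$. In both parts, Theorem 1 therefore gives $\|\hat\theta-\theta^\circ\|=O_p(1)$.

Write $U=\sum z_iU_i$ with $\operatorname{tr}(U_iU_j)/2=\delta_{ij}$. Then $|U_i|_{\rm op}^2\le2/J$. Expanding as in (5) gives, uniformly for bounded $z$,

$$
D=|z|^2-2z^TY+o_p(1),\qquad Y_i=(\xi^TU_i\xi-\operatorname{tr}U_i)/2 . \tag{16}
$$

Lyapunov's theorem gives $Y\Rightarrow N(0,I_p)$.

For (a), compare $\hat\theta$ with $(1-t)\hat\theta+t\tilde\theta$, for fixed $0<t<1$. The penalty falls by at most $-a_+\log(1-t)$. Optimality of $\hat\theta$ and convexity of the quadratic in (16) give

$$
2t\{\ell(\tilde\theta)-\ell(\hat\theta)\}\le-a_+\log(1-t)+o_p(1).
$$

Divide by $t$ and let $t\to0$.

For (b), by (15) the penalty and the term involving $X$ are constant up to $o(1)$ for bounded $z$. Hence $\hat z=Y+o_p(1)$. Also, (15) gives $\mu(\hat\theta)\to1$ and $v(\hat\theta)/v^\circ\to1$ in probability. By (13) and (14), $h^T\xi=o_p(\sqrt{v^\circ})$. Thus $t_\psi=-e_0/\sqrt{v^\circ}+o_p(1)$. $\square$

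*Property 6.* Split off $m$ orthonormal pure-error contrasts. Then $F=F_1+f$, where $F_1$ is the criterion for the remaining data with weight $a$ on $\sigma^2$. Up to a constant,

$$
f=(m+a)\log x-\chi x,\qquad x=(\sigma^\circ)^2/\sigma^2,
$$

with $\chi\sim\chi_m^2$ independent of $F_1$. The reduced model has the same $\kappa_i$, so (7) or (11) applies to $F_1$.

Define

$$
Y(w)=\sup_{t>0}\{(m+a)\log t-w(t-1)\}=w-(m+a)\log w+\text{const}.
$$

For (11), the midpoint has $x'=2x/(1+x)$, and $x-x'\ge(x-1)/2$. Taking $t=(1+x)/2$ shows that $f(x)-f(x')\le Y(\chi)$.

For (7), the reduced model has $|U_{\rm red}|_F^2\ge(J-m)|U|_{\rm op}^2$. Its effective number of groups is thus at least $J-m$, and the value $x^*$ at its point $\theta^*$ is arbitrarily close to one when $J_0$ is large. Taking $t=x/x^*$ gives $f(x)-f(x^*)\le Y(x^*\chi)$.

In both cases $Ee^{\gamma Y}\le C$ for each $\gamma<m/\{2(m+a)\}$. So (7) or (11) holds for $F$, with $T+Y$ in place of $T$ and with the loss of the reduced model. Restoring the $m$ contrasts increases $L$ by at most $m$. This gives (3) with the stated exponent. The proof of Theorem 3 used only (3). $\square$
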